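# Minimax rates for estimating Wasserstein barycenters of bounded densities from point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter of $m$ probability measures is often computed from $N$ random points drawn from each of them. We determine how accurately it can be estimated when the only assumption is that the measures have bounded densities on $[0,1]^d$. For fixed $m$, fixed positive weights and every $p\ge1$, the minimax risk in $W_p^p$ is $N^{-1/\max(d,4)}$ up to logarithmic factors, provided $m\ge3$ and $d\ge2$, or $m=2$ and $d\ge4$. In $W_2$, this is half the exponent at which the marginals themselves can be estimated. For $d\ge4$, estimating the integral of one fixed smooth function is already this hard. The rate is attained by the empirical barycenter, and by the multimarginal Schrödinger barycenter of Li and Chen with a suitably vanishing regularization parameter.

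## 1 Introduction

The Wasserstein barycenter [1] is the standard way to average probability measures in the geometry of optimal transport. Given measures $\nu_1,\dots,\nu_m$ on $\mathcal X=[0,1]^d$ and weights $\alpha_j>0$ summing to one, a barycenter $\bar\nu$ minimizes

$$F_{\boldsymbol\nu}(\mu):=\frac12\sum_{j=1}^m\alpha_jW_2^2(\nu_j,\mu).\tag{1}$$

We work in the point cloud model: one observes $m$ independent samples $X^{(j)}_1,\dots,X^{(j)}_N$, the $j$-th being i.i.d. from $\nu_j$.

Li and Chen [13] point out that statistical guarantees for $\bar\nu$ in this model are poorly understood outside strong curvature assumptions. They introduce an entropic substitute $\bar\nu_\varepsilon$, the multimarginal Schrödinger barycenter (MSB). For fixed $\varepsilon>0$, they estimate its integrals against bounded functions at rate $N^{-1/2}$. They estimate the measure itself at rate $N^{-p/d}$ in $W_p^p$, for $p=1,2$ and $d>2p$. Their constants grow exponentially in $1/\varepsilon$, so the rate for $\bar\nu$ is left open.

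This paper determines that rate. Let $\mathcal P_M$ be the set of probability measures on $\mathcal X$ with density at most $M$. On this class the barycenter is unique. We study

$$\mathcal R_N(p):=\inf_{\tilde\nu}\ \sup_{\nu_1,\dots,\nu_m\in\mathcal P_M}\mathbb E\,W_p^p(\tilde\nu,\bar\nu),$$

where the infimum is over all estimators. For fixed $M>1$, $m$, $\alpha$ and $p\ge1$, we prove that

$$\mathcal R_N(p)=N^{-1/(d\vee4)}(\log N)^{O(1)}\qquad\text{if } m\ge3,\ d\ge2,\quad\text{or } m=2,\ d\ge4.\tag{2}$$

### 1.1 Contributions

- We bound the $W_1$ risk of the empirical barycenter by the rate in (2) (Theorem 4.1). Only a positive fraction of the marginals, by weight, need bounded densities. The constant does not depend on $m$.
- For all $m,d\ge2$, we show that no estimator beats $N^{-1/d}$ on $\mathcal P_M^m$ by more than logarithms, in any $W_p^p$ or for one fixed smooth linear functional (Theorem 4.3).
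- For $m\ge3$, we prove a lower bound $N^{-1/4}$, up to logarithms, already in the plane (Theorem 4.4).
- We quantify the bias of the MSB for bounded densities, and show that its empirical version attains (2) when $\varepsilon$ is small enough (Theorem 5.1).

Table 1 lists the rates for $m\ge3$. The rates for $p>1$ and for $d\le3$ cannot be obtained by reduction to the estimation of one marginal. Their lower bounds are the main work of the paper.

**Table 1.** Rates on $\mathcal P_M^m$ for $m\ge3$, up to logarithms. The first row gives upper bounds and the second gives minimax rates.

| Target | $W_1$ risk | $W_2^2$ risk | Reference |
|---|---|---|---|
| One marginal, or the MSB at fixed $\varepsilon$ | $N^{-1/d}$ | $N^{-2/(d\vee4)}$ | [8, 13] |
| Wasserstein barycenter | $N^{-1/(d\vee4)}$ | $N^{-1/(d\vee4)}$ | Corollary 4.5 |

### 1.2 Related work

The closest result is that of Carlier, Delalande and Mérigot [3]. They assume that a positive fraction of the marginals have densities bounded above and below on suitably connected supports. They prove that the excess of (1) controls $W_2^6$, and deduce Hölder stability with exponent $1/6$. Li, Zhu and Chen [14] estimate the barycenter for smooth densities that are bounded above and below. One-dimensional marginals are treated in [2, 20], and finitely supported ones in [11]. Le Gouic, Paris, Rigollet and Stromme [12] obtain parametric rates in the number of fully observed marginals under a geometric regularity condition.

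Our upper bounds use a duality gap to control the distance to an optimal map. This idea appears in [10, 15]. The integral estimate for convex functions in Lemma 3.1 is of the type proved in [4]. To our knowledge, a similar mechanism underlies Mérigot's recent stability bound for Brenier maps [17]; see also [19] for the sharp exponent with respect to $W_2$. We claim no novelty for Lemma 3.1.

Moment matching gives lower bounds for the optimal transport *value* in [16, 18]. Our use of Chebyshev extrapolation follows Wu and Yang [21]. The quadratic transport value is estimable at rate $N^{-2/d}$ for $d\ge5$ [6], so those lower bounds do not reach $N^{-1/d}$. The construction for three marginals is motivated by the fact that three-index transportation problems can encode arbitrary linear programs [7].

### 1.3 Notations

Throughout, $d,m,N\ge2$. We write $\mu(f)=\int f\,d\mu$, and $\hat\nu_j^N$ for the empirical measure of the $j$-th sample. The closed $\delta$-neighborhood of a set $E$ is $E^\delta$. Constants $C_d$ depend only on $d$. Set

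$$r_N:=\begin{cases}N^{-1/4},&d=2,3,\\ N^{-1/4}(\log N)^{1/2},&d=4,\\ N^{-1/d},&d\ge5.\end{cases}$$

### 1.4 Organization

Section 2 recalls duality and facts about empirical measures. Section 3 describes the growth of (1) near its minimizer. Section 4 states the main results, and Section 5 treats the MSB. The proofs of these results are in the Appendix.

## 2 Background and mathematical preliminaries

### 2.1 Multimarginal formulation and duality

Let $T_\alpha(\boldsymbol x)=\sum_j\alpha_jx_j$ and

$$c(\boldsymbol x):=\min_z\frac12\sum_j\alpha_j|x_j-z|^2=\frac12\sum_j\alpha_j|x_j-T_\alpha(\boldsymbol x)|^2 .$$

Write $S_0(\boldsymbol\nu)$ for the minimum of $\pi(c)$ over couplings $\pi$ of $\nu_1,\dots,\nu_m$. Then $S_0(\boldsymbol\nu)=\min F_{\boldsymbol\nu}$, and the barycenters are the measures $(T_\alpha)_\sharp\pi$ with $\pi$ optimal [1]. This subsection applies to finite measures of equal mass on any cube $Q$.

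A *dual system* is a family of continuous functions $\psi_j$ on $Q$ with $\sum_j\alpha_j\psi_j(z)=|z|^2/2$. For $x\in\mathbb R^d$ and $z\in Q$, put

$$\phi_j(x)=\max_{z'\in Q}\{\langle x,z'\rangle-\psi_j(z')\},\qquad f_j(x)=\frac{|x|^2}2-\phi_j(x),\qquad G_j(x,z)=\phi_j(x)+\psi_j(z)-\langle x,z\rangle .$$

The function $\phi_j$ is convex, with subgradients in $Q$. Also $G_j\ge0$, and

$$\sum_j\alpha_jG_j(x_j,z)=\frac12\sum_j\alpha_j|x_j-z|^2-\sum_j\alpha_jf_j(x_j).\tag{3}$$

**Lemma 2.1.** *Let $\pi$ be an optimal coupling of $\boldsymbol\nu$.*

*(i) For every dual system, and every measure $\gamma$ on tuples $(\boldsymbol x,z)\in Q^{m+1}$ whose $x_j$-marginals are $\nu_j$,*

$$\int\sum_j\alpha_jG_j(x_j,T_\alpha\boldsymbol x)\,d\pi\le\int\sum_j\alpha_jG_j(x_j,z)\,d\gamma .$$

*(ii) Some dual system, called optimal, satisfies $\sum_j\alpha_j\nu_j(f_j)=S_0(\boldsymbol\nu)$. For it, $G_j(x_j,T_\alpha\boldsymbol x)=0$ holds $\pi$-a.e. If $\nu_j$ has a density, the barycenter is unique and equals $(\nabla\phi_j)_\sharp\nu_j$.*

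*Proof.* Part (i) follows from (3). For (ii), Kantorovich duality gives continuous $g_j$ with $\sum_j\alpha_jg_j(x_j)\le c(\boldsymbol x)$ and $\sum_j\alpha_j\nu_j(g_j)=S_0$. The functions $h_j(z)=\min_{x\in Q}\{|x-z|^2/2-g_j(x)\}$ satisfy $\sum_j\alpha_jh_j\ge0$. Decrease $h_1$ so that this sum vanishes, and set $\psi_j=|z|^2/2-h_j$. Then $f_j\ge g_j$, and integrating (3) gives the first two claims. Finally, $G_j(x,z)=0$ implies $z\in\partial\phi_j(x)$. ∎

### 2.2 Empirical measures

Let $\hat\mu^N$ be the empirical measure of $N$ i.i.d. points from any probability measure $\mu$ on $\mathcal X$. By [8] and [6], respectively,

$$\mathbb E\,W_1(\hat\mu^N,\mu)\le C_dr_N,\qquad \mathbb E\sup_{\phi\text{ convex, 1-Lipschitz}}|(\hat\mu^N-\mu)(\phi)|\le C_dr_N^2.\tag{4}$$

If the density of $\mu$ lies in $[1/M,M]$ on $\mathcal X$, then by [9, Theorem 1.1], with probability $1-O(1/N)$,

$$W_\infty(\hat\mu^N,\mu)\le C(d,M)\,N^{-1/d}(\log N)^{3/4}.\tag{5}$$

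## 3 Optimization geometry

The maps $\nabla\phi_j$ may be discontinuous, but a convex function is smooth on average. At a point of differentiability of a convex function $\phi$, define

$$B_s(x):=\sup_{|v|\le s}\{\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle\}.$$

**Lemma 3.1.** *If $\phi$ is convex and $\Lambda$-Lipschitz on $\mathbb R^d$, and $Q$ is a cube of side $D$, then for all $s>0$,*

$$\int_QB_s(x)\,dx\le2d^2\Lambda D^{d-1}s^2.\tag{6}$$

*If $\phi=\phi_j$ comes from a dual system, is differentiable at $x$, and $|x'-x|\le r$, then*

$$G_j(x',z)\ge(s-r)|z-\nabla\phi_j(x)|-B_s(x),\tag{7}$$

$$G_j(x',z)\le B_r(x)\quad\text{whenever }G_j(x,z)=0.\tag{8}$$

The upper bounds use the following condition.

**Assumption 1.** The set $J=\{j:\nu_j\in\mathcal P_M\}$ has weight $a:=\sum_{j\in J}\alpha_j>0$. The other marginals are arbitrary probability measures on $\mathcal X$.

**Proposition 3.2** (Quadratic growth and stability). *Under Assumption 1, every probability measure $\mu$ on $\mathcal X$ satisfies*

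$$W_1^2(\mu,\bar\nu)\le\frac{C_dM}a\big(F_{\boldsymbol\nu}(\mu)-F_{\boldsymbol\nu}(\bar\nu)\big).\tag{9}$$

*If $\bar\nu'$ is a barycenter of any probability measures $\nu_1',\dots,\nu_m'$ on $\mathcal X$, with the same weights, then*

$$W_1^2(\bar\nu',\bar\nu)\le\frac{C_dM}a\sum_j\alpha_jW_1(\nu_j',\nu_j).\tag{10}$$

*If $a=1$, then also*

$$W_1(\bar\nu',\bar\nu)\le C_dM\max_jW_\infty(\nu_j',\nu_j).\tag{11}$$

## 4 Main results

### 4.1 Sample complexity of the empirical barycenter

Let $\hat\nu_0^N$ be any measurably chosen barycenter of $\hat\nu_1^N,\dots,\hat\nu_m^N$.

**Theorem 4.1** (Upper bound). *Under Assumption 1, for every $p\ge1$,*

$$\mathbb E\,W_p^p(\hat\nu_0^N,\bar\nu)\le d^{(p-1)/2}\,\mathbb E\,W_1(\hat\nu_0^N,\bar\nu)\le C_d\,d^{(p-1)/2}\sqrt{M/a}\;r_N .$$

A positive lower bound on the densities improves the rate in low dimension.

**Corollary 4.2.** *If all densities lie in $[1/M,M]$ on $\mathcal X$, then*

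$$\mathbb E\,W_1(\hat\nu_0^N,\bar\nu)\le C(d,M,m)\,N^{-1/d}(\log N)^{3/4}.$$

*Proof.* Combine (5) and (11). ∎

### 4.2 Minimax lower bounds

Fix $M>1$, $m$, the weights $\alpha_j>0$ and $p\ge1$. The constants $c,C>0$ in this subsection may depend on these parameters and on $d$. The bounds hold for all sufficiently large $N$.

**Theorem 4.3** (Two or more marginals). *For $m\ge2$ and $d\ge2$,*

$$\mathcal R_N(p)\ge cN^{-1/d}(\log N)^{-3}.$$

*Moreover, there is $h\in C^\infty(\mathcal X)$, not depending on $N$, such that*

$$\inf_{\tilde\theta}\ \sup_{\boldsymbol\nu\in\mathcal P_M^m}\mathbb E\,|\tilde\theta-\bar\nu(h)|\ge cN^{-1/d}(\log N)^{-3}.$$

The proof, in Appendix C, places two marginals along a closed circuit. Part of the circuit is a solid tube, and the rest consists of small scattered grains. The second marginal is obtained by pushing mass around the circuit by a distance $t\asymp N^{-1/d}$, in one of two directions. The grains are randomized so that the samples do not reveal the direction. Gaps in the tube split off a component of the barycenter, and the direction changes the mass of that component by a relative amount $t$.

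**Theorem 4.4** (Three or more marginals). *For $m\ge3$ and $d\ge2$,*

$$\mathcal R_N(p)\ge cN^{-1/4}(\log N)^{-8-2p}.$$

The proof, in Appendix D, builds a barycenter with $O(\log N)$ components. The three marginal constraints force changes in their masses to follow the Fibonacci recursion. A perturbation of size about $N^{-1/2}$ at one end is thereby amplified to about $N^{-1/4}$ at the other. The same example shows that the exponent in (10) is optimal for $m\ge3$, even if total variation replaces $W_1$ on the right.

**Corollary 4.5** (Minimax rate). *If $m\ge3$ and $d\ge2$, or $m=2$ and $d\ge4$, then*

$$cN^{-1/(d\vee4)}(\log N)^{-8-2p}\le\mathcal R_N(p)\le Cr_N .$$

*Proof.* Combine Theorem 4.1 with Theorem 4.3 for $d\ge4$, and with Theorem 4.4 for $d\le3$. ∎

**Remark 4.6** (Comparison with existing bounds). Let $d\ge5$. The growth inequality of [3], combined with (4), gives the $W_2$ rate $N^{-1/(3d)}$. Theorem 4.1 gives $N^{-1/(2d)}$ without a lower density bound or a connectivity assumption, and this exponent is optimal on $\mathcal P_M^m$. Accuracy $\delta$ in $W_2$ therefore requires about $\delta^{-2d}$ observations for the barycenter, whereas $\delta^{-d}$ suffice for each marginal.

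**Remark 4.7** (Scope). For $m=2$ and $d\in\{2,3\}$, our results only place the minimax exponent between $1/4$ and $1/d$. The logarithms are not optimized. Both lower bounds use densities that vanish on parts of the cube, and Corollary 4.2 shows that a fixed positive lower bound on the densities would rule out Theorem 4.4 when $d\le3$.

## 5 Multimarginal Schrödinger barycenter

For $\varepsilon>0$, let $\pi_\varepsilon$ minimize $\pi(c)+\varepsilon\,\mathrm{KL}(\pi\,\|\otimes_j\nu_j)$ over couplings of $\boldsymbol\nu$. The MSB of [13] is $\bar\nu_\varepsilon=(T_\alpha)_\sharp\pi_\varepsilon$. The cost used there differs from $2c$ by a sum of functions of one variable, so the definitions agree after rescaling $\varepsilon$. Let $\hat\pi^N_\varepsilon$ and $\hat\nu_\varepsilon^N$ be the corresponding objects for the empirical marginals.

**Theorem 5.1.** *Under Assumption 1, for every $\varepsilon>0$,*

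$$W_1(\bar\nu_\varepsilon,\bar\nu)\le C_d\sqrt{\frac Ma\,m\varepsilon\log\Big(e+\frac1{m\varepsilon}\Big)},\qquad \mathbb E\,W_1(\hat\nu_\varepsilon^N,\bar\nu)\le C_d\sqrt{\frac Ma}\Big(r_N+\sqrt{m\varepsilon\log N}\Big).$$

Thus, for $\varepsilon\le r_N^2/(m\log N)$, the empirical MSB estimates the unregularized barycenter at the minimax rate, up to logarithms, in all the cases of Corollary 4.5. By Theorem 4.3, the $N^{-1/2}$ rate for test functions in [13] has no counterpart for $\bar\nu$ that is uniform on $\mathcal P_M^m$ when $d\ge3$.

# Appendix

Appendix A proves the results of Section 3, and Appendix B proves the upper bounds. Appendices C and D prove the two lower bounds.

## A Growth and stability

*Proof of Lemma 3.1.* The expression in the definition of $B_s$ is nonnegative and convex in $v$. The ball of radius $s$ lies in the convex hull of the points $\pm he_i$, where $h=\sqrt d\,s$. Hence

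$$B_s(x)\le\sum_{i=1}^d\big[\phi(x+he_i)+\phi(x-he_i)-2\phi(x)\big].$$

The integral of the $i$-th term along a segment parallel to $e_i$ telescopes to two boundary terms. Each is at most $\Lambda h^2$ in absolute value. This gives (6).

For $|v|\le s$, use the two inequalities

$$\psi_j(z)\ge\langle x+v,z\rangle-\phi_j(x+v),\qquad \phi_j(x')\ge\phi_j(x)+\langle\nabla\phi_j(x),x'-x\rangle .$$

They give $G_j(x',z)\ge\langle z-\nabla\phi_j(x),v-(x'-x)\rangle-B_s(x)$. Maximizing over $v$ proves (7). If $G_j(x,z)=0$, then $z=\nabla\phi_j(x)$ and $G_j(x',z)=\phi_j(x')-\phi_j(x)-\langle z,x'-x\rangle$. This proves (8). ∎

*Proof of Proposition 3.2.* Take an optimal dual system for $\boldsymbol\nu$. Let $\gamma_j$ be a $W_2$-optimal coupling of $\nu_j$ and $\mu$. By (3),

$$F_{\boldsymbol\nu}(\mu)-F_{\boldsymbol\nu}(\bar\nu)=\sum_j\alpha_j\gamma_j(G_j).$$

For $j\in J$, Lemma 2.1(ii), (6) and (7) with $r=0$ give

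$$W_1(\mu,\bar\nu)\le\int|z-\nabla\phi_j(x)|\,d\gamma_j\le\frac{\gamma_j(G_j)}s+C_dMs .$$

Average over $j\in J$ with weights $\alpha_j/a$ and optimize $s$. This proves (9). Inequality (10) follows because $\sup|F_{\boldsymbol\nu}-F_{\boldsymbol\nu'}|\le\sqrt d\sum_j\alpha_jW_1(\nu_j,\nu'_j)$.

For (11), let $r=\max_jW_\infty(\nu_j,\nu_j')>0$. Write $\bar\nu'=(T_\alpha)_\sharp\pi'$ with $\pi'$ optimal for $\boldsymbol\nu'$. Draw $\boldsymbol x$ from an optimal coupling of $\boldsymbol\nu$, put $z=T_\alpha\boldsymbol x$, and attach $x_j'\sim\nu_j'$ with $|x_j'-x_j|\le r$. Lemma 2.1(i), (8) and (6) give

$$\int\sum_j\alpha_jG_j(x_j',T_\alpha\boldsymbol x')\,d\pi'\le C_dMr^2 .$$

Now start from $\boldsymbol x'\sim\pi'$ and attach $x_j\sim\nu_j$ within distance $r$ of $x_j'$. By (7) with $s=2r$,

$$W_1(\bar\nu',\bar\nu)\le\sum_j\alpha_j\mathbb E|T_\alpha\boldsymbol x'-\nabla\phi_j(x_j)|\le C_dMr.\qquad∎$$

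## B Upper bounds

*Proof of Theorems 4.1 and 5.1.* Let $\varepsilon\ge0$, where $\hat\pi_0^N$ denotes an optimal coupling that induces $\hat\nu_0^N$.

**Step 1: The expected gap.** Let $\hat f_j=|x|^2/2-\hat\phi_j$ come from an optimal dual system for the empirical marginals. By weak duality and (4),

$$\mathbb E\,S_0(\hat{\boldsymbol\nu}^N)-S_0(\boldsymbol\nu)\le\sum_j\alpha_j\mathbb E(\hat\nu_j^N-\nu_j)(\hat f_j)\le C_dr_N^2 .$$

Any coupling of the empirical marginals has density at most $N^{m-1}$ with respect to their product. Therefore $\hat\pi_\varepsilon^N(c)\le S_0(\hat{\boldsymbol\nu}^N)+m\varepsilon\log N$.

From now on, use an optimal dual system for $\boldsymbol\nu$. Since $\mathbb E\sum_j\alpha_j\hat\nu_j^N(f_j)=S_0(\boldsymbol\nu)$, identity (3) yields

$$\mathcal G:=\mathbb E\int\sum_j\alpha_jG_j(x_j,T_\alpha\boldsymbol x)\,d\hat\pi_\varepsilon^N\le C_dr_N^2+m\varepsilon\log N .$$

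**Step 2: From the gap to $W_1$.** For $j\in J$, the measure $(\nabla\phi_j)_\sharp\hat\nu_j^N$ is the empirical measure of $N$ i.i.d. points from $\bar\nu$. Also $\mathbb E\,\hat\nu_j^N(B_s)=\nu_j(B_s)\le C_dMs^2$. By (4) and (7),

$$\mathbb E\,W_1(\hat\nu_\varepsilon^N,\bar\nu)\le C_dr_N+\sum_{j\in J}\frac{\alpha_j}a\,\mathbb E\int|T_\alpha\boldsymbol x-\nabla\phi_j(x_j)|\,d\hat\pi_\varepsilon^N\le C_dr_N+\frac{\mathcal G}{as}+C_dMs .$$

Optimizing $s$ proves both empirical bounds. The bound on $W_p^p$ uses $\operatorname{diam}\mathcal X=\sqrt d$.

**Step 3: The population bias.** Divide $\mathcal X$ into cubes of side $1/k$, where $k=\lceil1/(m\varepsilon)\rceil$. We use the block approximation [5] of an optimal coupling. On each product of cubes, keep the mass and replace the conditional law by the product of the conditioned marginals. The result is a coupling with relative entropy at most $(m-1)d\log k$ and cost at most $S_0+d/k$. Hence

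$$F_{\boldsymbol\nu}(\bar\nu_\varepsilon)\le\pi_\varepsilon(c)\le S_0(\boldsymbol\nu)+d/k+\varepsilon md\log k .$$

Apply (9). ∎

## C Lower bound for two or more marginals

Both lower bounds end with a standard testing argument.

**Lemma C.1.** *Let $E\subset E'\subset\mathcal X$ satisfy $\operatorname{dist}(E,\mathcal X\setminus E')\ge\ell$, and let $b\in\mathbb R$, $\Delta>0$. Suppose two priors on $\mathcal P_M^m$ induce data laws at total variation distance at most $0.1$. Suppose also that $\bar\nu(E)\ge b+\Delta$ with probability at least $0.8$ under the first, and $\bar\nu(E')\le b-\Delta$ with probability at least $0.8$ under the second. Then $\mathcal R_N(p)\ge2^{-p-1}\ell^p\Delta$. If $1_E\le h\le1_{E'}$, the minimax absolute error for $\bar\nu(h)$ is at least $\Delta/4$.*

*Proof.* The two sets of measures described by these inequalities are at $W_p$ distance at least $\ell(2\Delta)^{1/p}$. An estimator defines a test by choosing the nearer set. The two error probabilities of the test sum to at least $0.9$. So under one of the priors, the estimation error is at least half this distance with probability at least $(0.9-0.4)/2=1/4$. The same argument applies to $\bar\nu(h)$, with separation $2\Delta$. ∎

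*Proof of Theorem 4.3.* We construct a source $\mu$ and a target $\mu'$. After normalization we take $\nu_1=\mu'$ and $\nu_2=\dots=\nu_m=\mu$. With $\beta=\alpha_1$, the barycenter is the image of the $W_2$-optimal plan $\pi$ from $\mu$ to $\mu'$ under

$$z=(1-\beta)x+\beta y .$$

Let $q\in(0,1)$ be a small constant, to be fixed in Step 4. Constants $C$ do not depend on $q$ or $N$. Put

$$n=\lceil(2mN)^{1/d}\rceil,\quad t=\frac1n,\quad\tau=2mNt^d\le1,\quad L=\lceil\log N\rceil,\quad\rho=\frac q{81L^3}.$$

The two priors are indexed by $\sigma\in\{+1,-1\}$, and we write $s=\sigma t$.

**Step 1: Construction.** Let $\xi_1,\dots,\xi_L$ be the extremal points of the Chebyshev polynomial of degree $L-1$ on $[1/(4L^3),1/(4L)]$. Let $\lambda_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these points. Then

$$\sum_i\lambda_i\xi_i^{\,l-1}=1_{\{l=1\}}\quad(1\le l\le L),\qquad\sum_i|\lambda_i|\le\Big(\frac{L+1}{L-1}\Big)^{L-1}\le e^2.\tag{12}$$

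The second bound holds because the $\lambda_i$ alternate in sign. Their absolute sum is therefore the absolute value of that Chebyshev polynomial at $0$. Define $\kappa_i=\rho|\lambda_i|e^{2\tau\xi_i}/\xi_i$. By (12),

$$\sum_i\kappa_i\le q,\qquad\sum_i\kappa_i\xi_i\le e^3\rho.\tag{13}$$

Each of $\mu$ and $\mu'$ is the sum of three parts.

*The frame.* Both measures have density $1$ on $[-R,R]^d\setminus(-15,15)^d$. Fix $R$ so that the frame has volume at least $\max\{1,(2R)^d/M\}$.

*The tube.* Let $I^{+1}=[-10,10]$ and $I^{-1}=[-10+t,10+t]$. The source and the target have density $\rho$ on

$$\big(I^\sigma\setminus(-1,1)\big)\times[0,1]^{d-1}\qquad\text{and}\qquad\big(I^{-\sigma}\setminus\{1<|y_1|<2\}\big)\times[0,1]^{d-1},$$

respectively.

*The grains.* Identify $k\in\mathbb Z^d$ with the cell $t(k+[0,1)^d)$. For each $i\in\{0,\dots,n-1\}$ and each choice of the last $d-2$ coordinates in $\{0,\dots,n-1\}$, take the oriented lattice path whose first two coordinates run in straight segments through

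$$(10n,i),\ (10n+i,i),\ (10n+i,-10n-i),\ (-10n-i,-10n-i),\ (-10n-i,i),\ (-10n,i).$$

These paths are disjoint and have at most $Cn^d$ edges in total. Their cells lie in $\{9\le\|x\|_\infty\le12\}$. Their first cells and last cells form, respectively, the slabs

$$\Sigma_+=[10,10+t)\times[0,1)^{d-1},\qquad\Sigma_-=[-10,-10+t)\times[0,1)^{d-1}.$$

Independently for each edge and each $i\le L$, place a Poisson$(\kappa_i)$ number of grains of type $i$ on the edge. Such a grain is *forward* if $\sigma\lambda_i>0$, and *backward* otherwise. A forward grain adds density $\xi_i$ to the source on the tail cell of the edge, and to the target on the head cell. A backward grain does the reverse.

The source and target have the same total mass $Z\ge1$. Its mean $Z_0$ does not depend on $\sigma$ and is bounded in $N$. By (13), $\operatorname{Var}Z\le C\rho t^d=o(t^2)$.

With probability at least $1-Cn^d/L!=1-o(1)$, no edge carries more than $L$ grains. Both densities are then at most $1$. Dividing by $Z$ and rescaling $[-R,R]^d$ to $\mathcal X$ gives measures in $\mathcal P_M$. On the exceptional event we substitute uniform marginals, which changes all probabilities by $o(1)$.

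**Step 2: The data do not reveal $\sigma$.** Given the grains, observe independent Poisson processes with intensities $2mN\mu$ and $2mN\mu'$. With probability $1-o(1)$, each has at least $mN$ points, and random subsamples reproduce the original data. It is therefore enough to compare the laws of these processes.

Classify the grains by the numbers $k$ and $k'$ of source and target points that they produce, and put $l=k+k'$. By the marking theorem, the counts in the different classes are independent Poisson variables. For type $i$ on a given edge, the mean is

$$\kappa_ie^{-2\tau\xi_i}\frac{(\tau\xi_i)^l}{k!\,k'!}=\frac{\rho\tau^l}{k!\,k'!}\,|\lambda_i|\,\xi_i^{\,l-1}.$$

Given the edge, the direction and $(k,k')$, the points are uniform in their cells, whatever the type. Now sum over types. The forward mean plus the backward mean does not depend on $\sigma$. By (12), the forward mean minus the backward mean is $\sigma\rho\tau1_{\{l=1\}}$ for $1\le l\le L$. There are three cases.

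- Grains with $2\le l\le L$ produce the same law of points under both priors.
- Grains with $l=1$ produce independent Poisson processes of source and target points. Along each path, the $\sigma$-dependent part of the source intensity telescopes, leaving $mN\sigma\rho(1_{\Sigma_+}-1_{\Sigma_-})$. The $\sigma$-dependent part of the tube's source intensity is its negative. For the target, both signs are reversed. So these points, superposed with those of the tube and the frame, have the same law under both priors.
- The expected number of grains with $l>L$ is at most $Cn^d(2L)^{-L}=o(1)$.

Hence the two data laws are at total variation distance $o(1)$.

**Step 3: A nearly optimal plan.** Define a nondecreasing function

$$T(x_1)=\begin{cases}x_1+s,&x_1<-2-s\ \text{ or }\ x_1>2-s,\\ x_1+s+1,&-2-s\le x_1\le-1,\\ s,&-1<x_1<1,\\ x_1+s-1,&1\le x_1\le2-s.\end{cases}$$

Write $T(x)=(T(x_1),x_2,\dots,x_d)$. This map sends the source tube to the target tube. It is a translation on each of four boxes, which we number from left to right. The second box has mass $\rho(1+s)$.

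Let $\gamma$ be the plan that fixes the frame, applies $T$ to the tube, and translates each grain from its source cell to its target cell. It moves no point by more than $3/2$. Outside the core $K=[-3,3]\times[0,1]^{d-1}$, it moves no point by more than $t$.

We next build a potential. Put

$$w(x_1)=sx_1+\int_{-\infty}^{x_1}(T(v)-v-s)\,dv,\qquad u_0(x)=sx_1+s\min\{2,(x_1)_+\}.$$

The function $w(x_1)+x_1^2/2$ is convex, with subgradient $T(x_1)$. Also $w(x_1)=u_0(x)$ for $|x_1|\ge3$.

For a constant $\Lambda$ chosen below, call a grain *isolated* if its source cell is farther than $\Lambda t$ from the source tube and from the source cells of all other grains. Let $\Omega$ be the union of the frame, the source tube and the source cells of the grains. Define $u$ on $\Omega$ as follows:

- $u=0$ on the frame, and $u=w(x_1)$ on the tube;
- $u=u_0(x_*)+\langle v,x-x_*\rangle$ on the source cell of an isolated grain, where $x_*$ is its center and $v$ is its displacement;
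- $u=u_0$ on the remaining source cells.

These definitions agree on overlaps. We have $|u|\le2$ and

$$|u(x)-u(x')|\le C_0t(|x-x'|+t)\qquad(x,x'\in\Omega\setminus K),\tag{14}$$

where $C_0$ depends only on $d$. For $x\in\Omega$, set

$$G(x,y)=\tfrac12|x-y|^2+u(x)-\inf_{x'\in\Omega}\{\tfrac12|x'-y|^2+u(x')\}=\sup_{x'\in\Omega}H(x,y,x'),$$

$$H(x,y,x')=u(x)-u(x')+\langle y-x,x'-x\rangle-\tfrac12|x'-x|^2 .$$

Then $G\ge0$. Since $G$ differs from the quadratic cost by functions of one variable, $\pi(G)\le\gamma(G)$.

Let $(x,y)$ be a pair used by $\gamma$, and put $\ell=|x-x'|$.

Suppose first that $x$ or $x'$ lies in $K$. If $\ell\ge6$, then $H\le4+3\ell/2-\ell^2/2<0$. If $\ell<6$, both points lie in the tube and $y=T(x)$, so $H\le0$ by convexity.

Suppose next that neither lies in $K$. By (14),

$$H\le(C_0+1)t\ell+C_0t^2-\ell^2/2 .$$

This is always at most $Ct^2$. Fix $\Lambda=\Lambda(d)$ so that it is nonpositive for $\ell\ge\Lambda t$. For $\ell<\Lambda t$, we still have $H\le0$ if $x$ lies in the frame, in an isolated grain, or in the tube with $|x_1|<10-(\Lambda+1)t$. Indeed, $x'$ then lies in the frame, the same cell or the tube, respectively.

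So $G(x,y)=0$ except on the ends of the tube and on nonisolated grains, where $G\le Ct^2$. The ends have mass at most $C\rho t$. Only $Cn^{d-1}$ edges have a cell within $\Lambda t$ of the tube. For a given grain, the expected number of other grains within $\Lambda t$ is at most $Cq$. By (13), the expected mass of nonisolated grains is thus at most $C\rho(t+q)$. For $N$ large enough that $t\le q$, Markov's inequality gives, with probability at least $0.9$,

$$\pi(G)\le C\rho qt^2.\tag{15}$$

**Step 4: The mass of one component.** Assume (15). Put $\delta=\min(\beta,1-\beta)/10$ and $\zeta=\sqrt q\,t$, with $N$ large enough that $t\le\delta$. On $U=\{\|x\|_\infty<9\}$, the source consists only of the tube.

Suppose $x\in U$ is farther than $\zeta$ from the boundary of its box. Choose $x'$ at distance $\zeta$ from $x$ in the direction of $y-T(x)$. This gives $G(x,y)\ge\zeta|y-T(x)|-\zeta^2/2$. Consequently,

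$$\pi\{x\in U,\ |y-T(x)|>\delta\}\le C\rho\zeta+\frac{2\pi(G)}{\zeta\delta}\le C\rho\sqrt q\,t.\tag{16}$$

If $x\notin U$ and $\|z\|_\infty\le3$, then $|x-y|\ge6$. For $\mu'$-a.e. $y$, some $x'\in\Omega$ lies within $3/2$ of $y$. Hence $G(x,y)\ge18-9/8-4>1$, and

$$\pi\{x\notin U,\ \|z\|_\infty\le3\}\le C\rho qt^2.\tag{17}$$

Let $E_0=[-2+\beta,-1+\beta]\times[0,1]^{d-1}$, $E=E_0^{2\delta}$ and $E'=E_0^{7\delta}$. For $x$ in the second box, the point $(1-\beta)x+\beta T(x)$ is within $t$ of $E_0$. For $x$ in another box, it is at least $10\delta-t$ away. Thus, outside the events in (16) and (17), we have $z\in E$ when $x$ lies in the second box, and $z\notin E'$ otherwise.

Fix $q$ so small that these two events have total mass at most $\rho t/2$. The unnormalized barycenter then gives both $E$ and $E'$ a mass within $\rho t/2$ of $\rho(1+s)$.

With probability $1-o(1)$, we also have $|Z-Z_0|\le t/100$. After normalization, with probability at least $0.8$,

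$$\bar\nu(E)\ge\frac\rho{Z_0}\Big(1+\frac t4\Big)\ \text{ if }\sigma=+1,\qquad\bar\nu(E')\le\frac\rho{Z_0}\Big(1-\frac t4\Big)\ \text{ if }\sigma=-1 .$$

The rescaled sets $E$ and $E'$ do not depend on $N$. Choose a smooth $h$ between their indicators, and apply Lemma C.1 with $\Delta=\rho t/(4Z_0)\asymp N^{-1/d}(\log N)^{-3}$. ∎

## D Lower bound for three or more marginals

*Proof of Theorem 4.4.* It suffices to construct the example for $d=2$. Indeed, taking the product of each marginal with the uniform law on $[0,1]^{d-2}$ does the same to the barycenter.

Set $\nu_3=\dots=\nu_m$. This leaves three marginals, which we index by *colors* $j\in\mathbb Z/3\mathbb Z$, with positive weights $\beta_j$. Let $\varphi=(1+\sqrt5)/2$ and $n=\lceil\log N/(4\log\varphi)\rceil$. No constant below depends on $n$.

**Step 1: A colored plane graph.** Identify $\mathbb R^2$ with $\mathbb C$, and put $A_k=60nk\,\mathrm i^k$. The nodes are $\pm A_1,\dots,\pm A_n$. The edges are the following segments, with $1\le k<n$:

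- $[A_k,A_{k+1}]$ and its negative, *open* for color $k-1$;
- $[-A_k,A_{k+1}]$ and its negative, open for color $k$;
- $[-A_1,A_1]$, open for colors $0$ and $2$.

Every edge is *closed* for the remaining colors, of which there is at least one.

The edges form nested rhombi and one diagonal of the innermost rhombus, so they do not cross. After division by $30n$, all nodes and midpoints are lattice points, and all edges have length at most $3n$. A lattice point not on a lattice segment is at distance at least the reciprocal of its length. Hence, in the original scale, disjoint half-edges are at least $10$ apart. Each midpoint is also at least $10$ from all nodes and all other edges.

A *cluster* of color $j$ is the node set of a connected component of the graph with only the $j$-open edges. The clusters are

$$\{\pm A_1\}\ \text{(color 2)},\qquad\{\pm A_1,\pm A_2\}\ \text{(color 0)},\qquad\pm\{-A_k,A_{k+1},A_{k+2}\}\ \text{(color }k\text{)},\tag{18}$$

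where $1\le k\le n$ and nodes with index above $n$ are omitted. Each cluster is a path with at most three open edges.

**Step 2: The unperturbed marginals.** Let $g>0$ be a small constant depending on the weights. On each edge, use orthonormal coordinates $(a,b)$ centered at the midpoint, with $a$ along the edge. Call the closed $1$-neighborhood of the edge its *wire*, and call $\{|a|<g,\ |b|\le1\}$ its *gate*. Removing the gates from the union of the wires leaves one *room* $\Omega_v$ for each node $v$.

Enclose the wires in a centered square $Q$ of side $D\asymp n^2$. Add a frame along the boundary of $Q$, at distance at least $10$ from the wires and with area at least $D^2/M$. We treat the frame as one more room, which is a cluster by itself in each color. Let $\bar\nu^0$ have density $3$ on the frame and density $1$ on the other rooms.

For a cluster $V$ of color $j$, let $Z_V$ be the union of its rooms and the gates of its $j$-open edges. Distinct rooms are at least $2g$ apart. So are distinct sets $Z_V$ of the same color.

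Let $w$ be the even $C^{1,1}$ function supported in $[-1,1]$ with

$$w''=1\ \text{ on }|a|<g,\qquad w''=-g/(1-g)\ \text{ on }g<|a|<1 .$$

Then $|w|,|w'|\le g$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ exactly on $[-1,1]$ and vanishes outside $[-2,2]$. Since $1-\chi\ge0$ has a bounded second derivative, $(\chi')^2\le C(1-\chi)$. Define

$$\psi_j(z)=\frac{|z|^2}2+\sum_{\text{edges }e}\kappa_{j,e}\,w(a_e)\chi(b_e).$$

Here $\kappa_{j,e}=-1$ if $e$ is open for $j$. For the closed colors, $\kappa_{j,e}$ takes the common positive value that makes $\sum_j\beta_j\kappa_{j,e}=0$. Thus $(\psi_j)$ is a dual system. The summands have disjoint supports.

Where $\kappa_{j,e}>0$, we have $\nabla^2\psi_j\succeq I/2$ for small $g$. Where $\kappa_{j,e}=-1$, the Hessian entries are bounded and, for small $g$, satisfy

$$H_{11}=1-w''\chi\ge1-\chi,\qquad H_{22}\ge\tfrac12,\qquad H_{12}^2=(w'\chi')^2\le\tfrac14H_{11}.$$

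The determinant is therefore at least $H_{11}/4$. So $\psi_j$ is convex. Moreover, with $\delta=g/4$,

$$\nabla^2\psi_j\succeq cI\quad\text{a.e. at distance more than }\delta/4\text{ from the }j\text{-open gates}.\tag{19}$$

Put $\nu_j^0=(\nabla\psi_j)_\sharp\bar\nu^0$. By convexity, $G_j(\nabla\psi_j(z),z)=0$. Identity (3) then shows that $\bar\nu^0$ is the barycenter of $\boldsymbol\nu^0$.

Inside a wire and near its midpoint, $\nabla\psi_j$ acts by $(a,b)\mapsto(a+\kappa_{j,e}w'(a),b)$. Elsewhere on the rooms it is the identity. It joins the two sides of an open gate and keeps the two sides of a closed gate apart. Off the frame, $\nu_j^0$ therefore has density in $[1/2,2]$ on its support, and this support contains every $j$-open wire. The sets

$$X_V=\nabla\psi_j\Big(\bigcup_{v\in V}\Omega_v\Big)$$

are disjoint as $V$ ranges over the clusters of color $j$.

We claim that

$$x\in X_V,\quad\operatorname{dist}(z,Z_V)\ge\delta\quad\Longrightarrow\quad G_j(x,z)\ge c.\tag{20}$$

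Write $x=\nabla\psi_j(z_0)$ with $z_0\in Z_V$, so that $G_j(x,z)=\psi_j(z)-\psi_j(z_0)-\langle x,z-z_0\rangle$. The segment $[z_0,z]$ contains a subsegment of length at least $\delta/3$ on which the distance to $Z_V$ lies in $[\delta/3,2\delta/3]$. This subsegment is at least $\delta/3$ from $z$, and (19) holds in a neighborhood of it. Taylor's formula with integral remainder proves (20).

**Step 3: The perturbation.** Let $f=c_1\varphi^{-n}D^{-2}$, where $c_1$ is a small constant. Set $\theta_{\pm A_k}=\pm f\varphi^{-k}$, and $\theta=0$ for the frame. Let $b_V=\sum_{v\in V}\theta_v$.

Since $1=\varphi^{-1}+\varphi^{-2}$, the list (18) shows that $b_V=0$ except for the four clusters with $k\in\{n-1,n\}$. For those, $|b_V|\le f\varphi^{-n}$. The $b_V$ of each color sum to zero.

Let $U_v$ be the uniform probability measure on the unit disc around the node $v$. Choose an end node $v(V)$ of each cluster in (18), and define

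$$\nu_j^1=\nu_j^0+\sum_{V\text{ of color }j}b_VU_{v(V)},\qquad\tilde\nu_j=\nu_j^0+\sum_v\theta_vU_v .$$

All these measures have density at most $3$ and the same total mass $Z\in[3D^2/M,3D^2]$. After normalization and rescaling to the unit square, $\nu_j^0$ and $\nu_j^1$ belong to $\mathcal P_M$, and

$$\chi^2(\nu_j^1\,\|\,\nu_j^0)\le Cf^2\varphi^{-2n}=o(1/N).$$

So the data laws under $\boldsymbol\nu^0$ and $\boldsymbol\nu^1$ are at total variation distance $o(1)$. We now return to the unnormalized measures.

We next show that $W_\infty(\tilde\nu_j,\nu_j^1)\le Cf$. In each cluster, transfer the excess from node to node along the path toward $v(V)$. There are at most three transfers. Each moves a signed mass $O(f)$ between the end discs of an open wire. On every chord of the wire parallel to the edge, the old and new measures have equal mass and densities at least $1/4$. Their distribution functions differ by $O(f)$. Monotone rearrangement along the chords therefore moves each point by $O(f)$. Different clusters have disjoint supports, so the claim follows.

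Draw $z$ from $\bar\nu^0+\sum_v\theta_vU_v$. Then $\nabla\psi_j(z)$ has distribution $\tilde\nu_j$. Attach $x_j$, with distribution $\nu_j^1$, within $Cf$ of $\nabla\psi_j(z)$. Let $\pi$ be an optimal coupling of $\boldsymbol\nu^1$. Lemma 2.1(i), (8) and (6) give

$$\int\sum_j\beta_jG_j(x_j,T_\beta\boldsymbol x)\,d\pi\le CD^2f^2.\tag{21}$$

**Step 4: Amplification.** For a tuple $\boldsymbol x$, write $z=T_\beta\boldsymbol x$, and let $V_j$ be the cluster of color $j$ with $x_j\in X_{V_j}$. Call the tuple *good* if $\operatorname{dist}(z,Z_{V_j})<\delta$ for all three colors. By (20) and (21), the other tuples have $\pi$-mass $\eta\le CD^2f^2$.

For a good tuple, $z$ lies within $\delta$ of a room. This is immediate if $z$ is not within $\delta$ of any gate. Otherwise, choose a color $j$ for which that gate is closed. A point of $Z_{V_j}$ within $\delta$ of $z$ must then belong to a room. The room $\Omega_v$ is unique, and $v\in V_j$ for every color, by the $2g$ separation in Step 2.

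Let $p_v$ be the mass of the good tuples assigned to $\Omega_v$, and put

$$\epsilon_v=p_v-\bar\nu^0(\Omega_v)-\theta_v .$$

For a cluster $V$ of color $j$, we have $\nu_j^1(X_V)=\sum_{v\in V}(\bar\nu^0(\Omega_v)+\theta_v)$. The marginal constraint on $\pi$ therefore gives

$$\Big|\sum_{v\in V}\epsilon_v\Big|\le\eta .$$

Let $\Delta_k=\epsilon_{A_k}-\epsilon_{-A_k}$, with $\Delta_{n+1}=\Delta_{n+2}=0$. Subtracting the relations for opposite clusters in (18) yields

$$|\Delta_k-\Delta_{k+1}-\Delta_{k+2}|\le2\eta\qquad(1\le k\le n).$$

Hence $|\Delta_1|\le C\varphi^n\eta$. The cluster $\{\pm A_1\}$ gives $|\epsilon_{A_1}+\epsilon_{-A_1}|\le\eta$. For small $c_1$, it follows that

$$|\epsilon_{A_1}|\le C\varphi^nD^2f^2=Cc_1f\le f/10 .$$

Since $\theta_{A_1}=f/\varphi>0.6f$, the barycenter $\bar\nu^1$ of $\boldsymbol\nu^1$ satisfies

$$\bar\nu^1(\Omega_{A_1}^{\delta})\ge\bar\nu^0(\Omega_{A_1})+f/2,\qquad\text{whereas}\qquad\bar\nu^0(\Omega_{A_1}^{g})=\bar\nu^0(\Omega_{A_1}).$$

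Normalize, rescale, and apply Lemma C.1 to the two point-mass priors, with $\Delta=f/(4Z)$ and $\ell=3g/(4D)$. This gives

$$\mathcal R_N(p)\ge c\,\varphi^{-n}D^{-4-p}\ge cN^{-1/4}(\log N)^{-8-2p}.\qquad∎$$
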